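\documentclass[10pt,letterpaper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\begin{flushleft}
{\Large\bf Charting the territories beyond unit gain in a signed network of neural masses with free pathway kinetics}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Neural mass models with long-range inhibition describe the brain as a signed network. For two areas, Vallet et al.\ \cite{Vallet} found the sign of the response of a Target to a Control, provided that one feedback gain $g$ is below $1$. In a larger network, some loops can exceed unit gain while others hold them in check. We determine what replaces the condition $g<1$ for an arbitrary wiring, when the kinetics of the pathways are left free.

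A \emph{territory} is a connected component of the set of connection gains at which the steady state is nonsingular. We prove that territories correspond one-to-one to classes of families of disjoint feedback loops under an elementary exchange, the \emph{flip}. The same theorem gives the connected components of the nonsingular matrices with any prescribed sign pattern.

For areas that are stable in isolation, we then prove that a steady state is stable for some choice of delays and unit-gain lead--lag filters if and only if it lies in the territory of the uncoupled network. Necessity applies to the unmodified model, whereas sufficiency uses the filters. For each territory, we also characterize all the patterns of up- and downregulation that a Control can impose on a set of Targets.

The general criteria are finite searches, and we make them explicit in two cases. On a tree of reciprocal links, a territory is identified by one integer. When each of $n$ areas has at least $n/2+c$ inputs and outputs, with $c$ an absolute constant and one sign per connection, there are just two territories apart from those of monotone type.

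\tableofcontents

\section{Introduction}

\subsection{Motivation}

Inhibitory control is seen in fMRI as a fall of activity in Target areas when Control areas are recruited. To represent it, Vallet et al.\ \cite{Vallet} let long-range projections reach the inhibitory pools of the dynamic mean field model \cite{Deco,Naskar}. With two areas, they show that closing the loop divides the sensitivities by $1-g$. They deduce the sign of the Target response for $g<1$, and describe $g\ge1$ as ``uncharted territories''. Their stated goal is to treat several Control and Target areas with relays, such as the network of \cite{Mary}.

The algebra extends at once, with $1-g$ replaced by $\det(I-G)$ for a matrix of gains $G$. The difficulty lies in the condition $g<1$. Requiring $\det(I-G)>0$ admits states that can never be stable. Requiring every loop gain to be below $1$ excludes stable states, including those with paradoxical responses \cite{Tsodyks97}. We therefore ask which steady states of a given wiring can be stable, and which responses these states allow.

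\subsection{The model}

\subsubsection{Modeling background}

The use of stability to sign a steady-state response is Samuelson's correspondence principle \cite{Samuelson}. Its study from sign patterns \cite{BMQ} is part of qualitative matrix theory \cite{BS}. Patterns whose determinant never vanishes can be recognized in polynomial time \cite{RST,McCuaig}. When the determinant is positive for all parameter values, the signs of responses can be tested by vertex algorithms \cite{Giordano}. For other patterns, the terms of each sign in the determinant have been counted \cite{HKG}. We know of no earlier description of the regions into which its zeros divide the pattern.

Yu and Sontag \cite{YS1,YS2} show that a response can change sign along a branch of stable states only if the network has an incoherent feedforward loop, or both positive and negative feedback loops. This condition is not sufficient (Section \ref{sec:tree}).

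For stability, a positive determinant is necessary. A nested sequence of positive principal minors is sufficient when time constants can be chosen \cite{FF}. Our criterion lies between these two conditions. That the only obstruction comes from the positive real axis is in the spirit of the parity interlacing theorem \cite{YBL}.

\subsubsection{Formal expression of the model}

We take the model of \cite{Vallet}, without noise, for areas $i=1,\dots,n$:
\begin{equation}\label{model}
\begin{aligned}
\dot{sn}_i&=-\beta^E sn_i+\alpha^E T_{glu}(1-sn_i)\,hn(xn_i),\\
\dot{sg}_i&=-\beta^I sg_i+\alpha^I T_{gaba}(1-sg_i)\,hg(xg_i),\\
xn_i&=B_{E_i}+W_+J_{nmda}\,sn_i-J_{gaba_i}\,sg_i+\textstyle\sum_{j\ne i}k_{ij}\kappa_{ij}\,sn_j,\\
xg_i&=B_{I_i}+J_{nmda}\,sn_i-J_-\,sg_i+\textstyle\sum_{j\ne i}(1-k_{ij})\kappa_{ij}\,sn_j .
\end{aligned}
\end{equation}
Here $\kappa_{ij}\ge0$, $k_{ij}\in[0,1]$, the basal currents $B$ are real, and the other constants are positive. The rate functions $hn,hg$ are positive, with positive derivatives that tend to $0$ at $-\infty$.

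At a steady state, define for each area
\[
a=\beta^E+\alpha^ET_{glu}\,hn,\qquad p=\alpha^ET_{glu}(1-sn)\,hn',
\]
and define $b,q$ in the same way for the inhibitory pool. With its long-range inputs held fixed, the area has characteristic polynomial
\[
\chi(\lambda)=(\lambda+a-pW_+J_{nmda})(\lambda+b+qJ_-)+pqJ_{nmda}J_{gaba}.
\]
The transfer functions from its two input currents to $sn$ are
\begin{equation}\label{area}
\mathcal A_E(\lambda)=\frac{p(\lambda+b+qJ_-)}{\chi(\lambda)},\qquad
\mathcal A_I(\lambda)=-\frac{pqJ_{gaba}}{\chi(\lambda)} .
\end{equation}
Their values at $0$ are the area sensitivities of \cite{Vallet}.

We assume throughout that each area is \emph{stable in isolation}: both roots of $\chi$ have negative real part. Then $\mathcal A_E>0>\mathcal A_I$ on $[0,\infty)$.

The \emph{wiring} is the following signed digraph $\Gamma$. If $k_{ij}\kappa_{ij}>0$, it has a positive arc $j\to i$ with gain $k_{ij}\kappa_{ij}\mathcal A_{E,i}(0)$. If $(1-k_{ij})\kappa_{ij}>0$, it has a negative arc $j\to i$ with gain $(1-k_{ij})\kappa_{ij}|\mathcal A_{I,i}(0)|$. Writing $w_e$ for the gain of the arc $e$, put
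\[
G(w)_{ij}=\sum_{e:\,j\to i}\sgn(e)\,w_e,\qquad D(w)=\det(I-G(w)).
\]
When $D\ne0$, the sensitivity of a Target $T$ to a Control $C$ is
\begin{equation}\label{sens}
\frac{\delta sn_T}{\delta B_{E_C}}=R_{TC}\,\mathcal A_{E,C}(0),\qquad R=(I-G)^{-1}.
\end{equation}

Every positive vector $w$ occurs in the model. Indeed, choose for each area an operating point that is stable in isolation; any sufficiently low $xn$ will do. Then choose $\kappa,k$ to produce $w$, and the basal currents to restore these operating points.

\subsubsection{Generalizing kinetics}

A steady state does not depend on the kinetics of the long-range pathways. We allow the signal on each arc to be delayed, and to pass through finitely many stages
\begin{equation}\label{stage}
\frac{1+r\tau\lambda}{1+\tau\lambda},\qquad r,\tau>0 .
\end{equation}
Such a stage is a lag if $r<1$ and a lead if $r>1$. These are the forms taken by linearized synaptic facilitation and depression \cite{Tsodyks98}. They change neither the steady states nor the sensitivities.

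Let $h_e(\lambda)$ be the product of the delay factor, the stages, and the relevant ratio $\mathcal A(\lambda)/\mathcal A(0)$ from \eqref{area}. It is \emph{admissible} in the following sense: it is holomorphic near the half-plane $\operatorname{Re}\lambda\ge0$ and bounded on it, it is positive on $[0,\infty)$, and it satisfies $h_e(0)=1$ and $h_e(+\infty)=0$.

The characteristic function of the linearized network is the product of the $\chi_i$, the denominators of the stages, and $D\big((w_eh_e(\lambda))_e\big)$. The steady state is therefore (linearly) \emph{stable} exactly when
\begin{equation}\label{stable}
D\big((w_eh_e(\lambda))_e\big)\ne0\qquad\text{for }\operatorname{Re}\lambda\ge0 .
\end{equation}

\subsection{Analysis of connectivity based on territories}

From now on $\Gamma$ may be any signed digraph, with self-arcs and parallel arcs allowed, and \eqref{stable} defines stability. A \emph{territory} is a connected component of
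\[
\{w\ge0:\ D(w)\ne0\}.
\]
The \emph{principal territory} is the one that contains $w=0$. A continuous branch of nonsingular steady states, with areas stable in isolation, remains in one territory.

Section \ref{sec:chart} lists the territories, identifies the one that carries the stable states, and describes the responses on each. Section \ref{sec:disc} works out the answer for trees and for dense wirings. The longer proofs are in the Appendix.

\section{Building the chart of territories}\label{sec:chart}

\subsection{Loop families and flips}

Let $H$ be a bipartite multigraph with $n$ rows, $n$ columns and signed edges. Weights $x\ge0$ on the edges define a matrix $A(x)$, whose entry $(i,j)$ is the sum of $\sgn(f)x_f$ over the edges $f$ from row $i$ to column $j$. Put
\[
X(H)=\{x\ge0:\ \det A(x)\ne0\}.
\]
Adding a small constant to all weights moves any compact path in $X(H)$ to strictly positive weights. The components are thus the same whether or not zero weights are allowed.

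We identify a perfect matching $M$ with its indicator vector, which lies in $X(H)$. Its \emph{sign} is $\det A(M)=\pm1$. Two perfect matchings are related by a \emph{flip} if they have the same sign and their symmetric difference is a single cycle. Two parallel edges count as a cycle. Without the condition on signs, this is adjacency on the matching polytope \cite{Chvatal}. Matchings joined by a sequence of flips form a \emph{flip class}.

For a wiring $\Gamma$, we give $H$ a positive \emph{leak} edge $(i,i)$ for each area, and an edge $(i,j)$ of sign $-\sgn(e)$ for each arc $e:j\to i$. When the leak weights equal $1$, we have $A=I-G$. Dividing each row by its leak weight identifies the components of $X(H)$ with the territories.

A perfect matching is then a \emph{family of disjoint directed cycles} of $\Gamma$, the remaining areas using their leak edges. Its sign is $(-1)^m$, where $m$ is the number of positive cycles in the family.

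Each matching $M$ also defines a signed digraph $\Gamma_M$ on the columns, obtained by solving every row for its matched variable. Let $m_i$ be the edge of $M$ in row $i$, and $M(i)$ its column. Each edge $f=(i,j)$ outside $M$ gives an arc
\[
j\to M(i)\quad\text{of sign}\quad-\sgn(f)\sgn(m_i).
\]
The empty family gives back $\Gamma$. The directed cycles of $\Gamma_M$ are the $M$-alternating cycles of $H$, and the flips available at $M$ are its negative cycles. We call $M$ \emph{frozen} if there are none.

\subsection{At the row level}

The following reduction underlies the results on territories and on responses.

\begin{lemma}\label{lem:tree}
Fix one row, and suppose that its vector $y$ of cofactors is nonzero. Let $\Sigma=\{j:y_j\ne0\}$. The weights in the other rows can be moved continuously, multiplying $y$ only by a positive factor, until:
\begin{itemize}
\item each of these rows has one or two edges of nonzero weight;
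\item the two-edge rows form a spanning tree on the columns in $\Sigma$;
\item the one-edge rows are matched to the columns outside $\Sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
All the other rows are orthogonal to $y$. For one of them, consider the cone of nonnegative weights that make it orthogonal to $y$. This cone is generated by single edges ending outside $\Sigma$, and by pairs of edges ending in $\Sigma$ whose contributions cancel.

For any element of the cone, the new cofactor vector is a multiple of $y$: either it is zero, or it spans the kernel of the $n-1$ rows, which contains $y$. The multiple is linear in the weights of the row and equals $1$ at the current weights. It is therefore positive on some generator. Move to that generator along a segment, and repeat for each row in turn.

The resulting $n-1$ rows are independent. The one-edge rows have rank at most $n-|\Sigma|$, and the two-edge rows have rank at most $|\Sigma|-1$. These are therefore their exact numbers. Finally, the two-edge rows connect $\Sigma$, since the restriction of $y$ to each connected piece lies in the one-dimensional kernel.
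\end{proof}

\subsection{At the network level}

\begin{theorem}\label{thm:chart}
For every signed bipartite multigraph $H$, each connected component of $X(H)$ contains a perfect matching. Two perfect matchings lie in the same component if and only if they belong to the same flip class. In particular, the territories of a wiring correspond one-to-one to the flip classes of its loop families.
\end{theorem}

\begin{proof}
Suppose that $M$ and $M'$ differ by a flip on $k$ rows. On the segment between them the determinant is $\pm\big((1-t)^k+t^k\big)$, which does not vanish. Hence a flip class lies in one component.

Let $x\in X(H)$, and let $y$ be the cofactor vector of row $1$. Call an edge $e=(1,j)$ \emph{good} at $x$ if $\sgn(e)y_j$ is nonzero and has the sign of $\det A(x)$. Expansion along row $1$ shows that a good edge exists. By linearity, we can move the row to that single edge without leaving $X(H)$. Doing so for each row in turn leads to a perfect matching.

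It remains to show that matchings in one component are joined by flips. We use induction on $n$, the case $n=0$ being trivial. If $e=(1,j)$ is good at $x$, the minor obtained by deleting row $1$ and column $j$ is nonsingular. By induction, its component determines a flip class of the smaller graph. Adding $e$ to the matchings of that class gives matchings in a single flip class of $H$, which we denote by $K(x,e)$. Near $x$, the edge $e$ remains good and $K(\cdot,e)$ is constant.

We claim that $K(x,e)=K(x,e')$ for any two distinct good edges. Apply Lemma \ref{lem:tree} to row $1$. During the deformation the determinant keeps its sign and both edges remain good, so neither class changes. At the end, the edges of nonzero weight in rows $2,\dots,n$ form a forest.

Each of the two minors is nonsingular and supported on this forest, so its support has exactly one perfect matching. That matching lies in the component of the minor, because the other weights do not affect its determinant. We obtain matchings $M\ni e$ and $M'\ni e'$ that represent $K(x,e)$ and $K(x,e')$. Both have the sign of $\det A(x)$. The forest together with $e$ and $e'$ has only one cycle, so $M$ and $M'$ differ by a flip. This proves the claim.

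Thus $K(x)=K(x,e)$ is well defined and locally constant on $X(H)$. At a perfect matching it is the class of that matching, as we see by taking for $e$ its edge in row $1$. The theorem follows.
\end{proof}

The proof also locates a given state on the chart. After $n$ computations of cofactors, the row-by-row reduction produces a loop family in its territory.

\subsection{The territory of stable states}

\begin{theorem}\label{thm:stable}
For any wiring and any positive gains $w$, the following are equivalent.
\begin{enumerate}
\item[(a)] The state is stable for some admissible kinetics.
\item[(b)] For every admissible kinetics, the state can be made stable by adding finitely many stages \eqref{stage} to the arcs.
\item[(c)] The vector $w$ lies in the principal territory.
\item[(d)] We have $D(w)\ne0$, and the loop family obtained from $w$ by row-by-row reduction can be emptied by flips.
\end{enumerate}
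\end{theorem}

The equivalence of (c) and (d) is Theorem \ref{thm:chart}, and (b) implies (a). If (a) holds, the vector $(w_eh_e(\lambda))_e$ runs from $w$ to $0$ as $\lambda$ runs over $[0,\infty]$. It stays nonnegative and avoids $D=0$, which gives (c). In particular, (c) holds at every stable state of the unmodified model \eqref{model} whose areas are stable in isolation.

The implication from (c) to (b) is proved in Section \ref{app:stable}. We choose a path from $w$ to small gains, and build slow filters that follow it as the frequency increases.

\subsection{Control--Target system}

For a family $M$, a \emph{route} from $C$ to $T$ is a simple directed path from $M(C)$ to $T$ in $\Gamma_M$, possibly of length zero. Its sign is the sign of the path multiplied by $\sgn(m_C)$. For the empty family, routes are the ordinary paths from $C$ to $T$.

\begin{theorem}\label{thm:resp}
Fix a territory, a Control $C$, a set $\Theta$ of Targets, and signs $\sigma_T=\pm1$ for $T\in\Theta$. The following are equivalent.
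\begin{enumerate}
\item[(a)] At some positive gains in the territory, $\sgn R_{TC}=\sigma_T$ for all $T\in\Theta$.
\item[(b)] For some family $M$ in its flip class, $\Gamma_M$ contains a tree directed away from $M(C)$ that reaches each $T\in\Theta$ by a route of sign $\sigma_T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a), and let $u$ be column $C$ of $A^{-1}$. The cofactor vector of row $C$ is $(\det A)u$. Apply Lemma \ref{lem:tree} to row $C$, and then move row $C$ to a good edge $(C,j)$. We remain in the same component, and $u$ is multiplied by a positive number.

The support is now a forest, and its unique perfect matching $M$ lies in that component. Root the tree of two-edge rows at $j=M(C)$. Each of these rows is matched to its column farther from the root, so they form a tree in $\Gamma_M$ directed away from $j$. It reaches every column where $u$ is nonzero.

The equation of row $C$ gives $\sgn u_j=\sgn(m_C)$. The equation of a two-edge row says that $\sgn u$ is multiplied by the sign of the corresponding arc. This proves (b).

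Conversely, give weight $1$ to $M$ and to the edges of the tree. The tree weights do not affect the determinant, so this point lies in the component of $M$. The same equations give $\sgn u_T=\sigma_T$. Adding a small weight to all edges and dividing each row by its leak weight preserves the component and these signs.
\end{proof}

Several Controls stimulated with arbitrary positive intensities are covered by adding a source vertex with a positive arc to each of them.

\begin{corollary}\label{cor}
Fix a wiring of the model \eqref{model} with a path from $C$ to $T$. The following are equivalent.
\begin{enumerate}
\item[(a)] For all coupling strengths, basal currents, delays and stages, we have $\delta sn_T/\delta B_{E_C}<0$ at every stable state whose areas are stable in isolation.
\item[(b)] For every family that can be emptied by flips, all routes from $C$ to $T$ are negative.
\end{enumerate}
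\end{corollary}

\begin{proof}
If (b) fails, Theorem \ref{thm:resp} gives positive gains in the principal territory with $R_{TC}>0$. These gains occur in the model, and Theorem \ref{thm:stable} makes the state stable.

If (b) holds, the cofactor $DR_{TC}$ is nonpositive at all positive gains of the principal territory. It is a nonzero polynomial, since there is a path from $C$ to $T$. It is affine in each gain, hence harmonic, so it takes both signs near any zero with positive gains. It is therefore strictly negative. We conclude by Theorem \ref{thm:stable} and \eqref{sens}.
\end{proof}

\section{Interpretation and discussion}\label{sec:disc}

\subsection{From two areas to four}

Call two opposite arcs a \emph{link}, with gain $g_{ij}=G_{ij}G_{ji}$. In the notation of \cite{Vallet}, the links E-E and I-I are positive, and the links E-I and I-E are negative.

Two areas have two loop families. A negative link can be removed by a flip, so there is one territory. A positive link gives two territories, $g<1$ and $g>1$. Thus the assumption $g<1$ of \cite{Vallet} covers all stable states with areas stable in isolation.

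For a chain of four areas with link gains $g_1,g_2,g_3$, we have
\[
D=(1-g_1)(1-g_3)-g_2 .
\]
Suppose that the outer links are positive. If the middle link is positive too, the family $\{1,3\}$ is frozen. No kinetics can then stabilize a state with $g_1,g_3>1$, even when $D>0$. If the middle link is negative, then $\{1,3\}\to\{2\}\to\emptyset$ is a sequence of flips, and every such state can be stabilized.

This example also shows that the filters cannot be dropped from Theorem \ref{thm:stable}. At $g_1=g_3=2$ and $g_2=-1/2$, all principal minors of order three of $I-G$ are negative. With first-order areas of any time constants, the characteristic polynomial has a negative linear coefficient, and the state is unstable.

\subsection{Effect of relays in a tree of areas}\label{sec:tree}

Suppose that the wiring consists of links that form a tree. Give the areas colours $\gamma_i=\pm1$ that change exactly across negative links. Each positive link then has a colour, that of its two ends. Define the symmetric matrix $S(w)$ by
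\[
S_{ii}=\gamma_i,\qquad S_{ij}=\sqrt{|g_{ij}|}\quad(i\ne j).
\]
Deleting the areas on the path from $C$ to $T$ leaves components that we call \emph{branches}. The \emph{root} of a branch is the area of the path to which it is attached.

\begin{theorem}\label{thm:tree}
For a tree of links:
\begin{enumerate}
\item[(i)] Two nonsingular states lie in the same territory if and only if their matrices $S$ have the same number of negative eigenvalues. In the principal territory, this is the number of areas of colour $-1$.
\item[(ii)] The response $R_{TC}$ takes both signs on the principal territory if and only if some branch contains a positive link and has a root whose colour differs from that of some positive link of the tree. Otherwise, at all positive gains of this territory, it has the sign of the path from $C$ to $T$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{app:tree}.

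As an example, let $C$ inhibit $T$ directly, and attach to $T$ a chain made of a negative link followed by a positive link. Then stimulating $C$ can \emph{raise} the activity of $T$ at a stable state, although the only path between them is inhibitory.

If the chain has two negative links before the positive one, inhibitory control is guaranteed again. This second wiring has feedback loops of both signs, and walks of both signs from $C$ to $T$. Its guarantee is therefore detected neither by monotonicity nor by the loop condition recalled in the Introduction.

\subsection{Effect of inhibition in a dense connectome}

If $\Gamma$ has no negative cycle, as in the usual E-E model, the empty family is frozen. Let $G^+$ be the gain matrix with all signs made positive. Then $D=\det(I-G^+)$, and the Perron--Frobenius theorem shows that the principal territory is $\rho(G^+)<1$, where $\rho$ is the spectral radius. The territory of any frozen family $M$ has the same description in terms of $\Gamma_M$. We say that these territories are of \emph{monotone type}.

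\begin{theorem}\label{thm:dense}
There is an absolute constant $c$ with the following property. Suppose that $\Gamma$ has no self-arcs or parallel arcs, and that every area has at least $n/2+c$ incoming and at least $n/2+c$ outgoing arcs. Then, apart from those of monotone type, there are exactly two territories, one for each sign of $D$.

Consequently, if $\Gamma$ has a negative cycle, a state with positive gains is stable for some admissible kinetics if and only if $D>0$ and its reduced loop family is not frozen.
\end{theorem}

The proof is in Section \ref{app:dense}. The test takes polynomial time. The threshold $n/2$ is sharp up to the constant: two disjoint complete digraphs on $n/2$ areas each have at least four classes that are not frozen, for large $n$.

In a dense E-E connectome, turning a single projection onto an inhibitory pool thus changes the criterion completely. The bound on the spectral radius is replaced by the sign of one determinant, with the territories of monotone type as the only exceptions.

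\section{Conclusion and perspectives}

For areas that are stable in isolation, we have obtained the following picture.
\begin{itemize}
\item The territories of a wiring are its flip classes of loop families.
\item When pathway kinetics are free, the condition $g<1$ generalizes to membership of the principal territory.
\item The possible signs of the Target responses are read from the routes of the corresponding flip class. They can differ from the signs of all anatomical paths.
\end{itemize}

Two questions are not settled here. First, a flip class can be exponentially large, and we have no polynomial algorithm for general wirings. Deciding whether there is only one territory is already the problem solved in \cite{RST,McCuaig}. Second, for the fixed kinetics of \eqref{model}, our criteria are necessary for stability and sufficient for inhibitory control. We do not know whether condition (b) of Corollary \ref{cor} remains necessary when no filters are allowed.

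\section{Appendix: Formal developments}

\subsection{Stabilization by slow stages}\label{app:stable}

We prove that (c) implies (b) in Theorem \ref{thm:stable}. Cascades of stages with geometrically spaced frequencies are a standard device in filter synthesis \cite{Oustaloup}.

Let $h_e$ be admissible kinetics, bounded in modulus by $B$ on $\operatorname{Re}\lambda\ge0$. Since $D(0)=1$, there is $\epsilon>0$ such that $D(z)\ne0$ for every complex vector with all $|z_e|\le\epsilon$.

Choose a path of positive gains in the principal territory from $w$ to a point $w^*$ with $2Bw_e^*\le\epsilon$ for all $e$. By compactness, there is $\eta\in(0,1)$ such that, for every $w'$ on the path,
\begin{equation}\label{tube}
|z_e/w'_e-1|\le\eta\ \text{ for all }e\quad\Longrightarrow\quad D(z)\ne0 .
\end{equation}
Take points $w=w^0,w^1,\dots,w^m=w^*$ on the path, with $m\ge1$, whose ratios $r_{e,k}=w_e^k/w_e^{k-1}$ satisfy $|r_{e,k}-1|\le\eta/4$. For $\omega>1$, put
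\[
\Phi_e(\lambda)=\prod_{k=1}^m\frac{1+r_{e,k}\lambda/\omega^k}{1+\lambda/\omega^k}.
\]
For $\operatorname{Re}z\ge0$, the function $\varphi(z)=(1+rz)/(1+z)$ satisfies
\[
|\varphi(z)-1|\le|r-1|\min(1,|z|),\qquad|\varphi(z)-r|\le|r-1|/|z| .
\]

Given $\lambda$ with $\operatorname{Re}\lambda\ge0$, choose $k\in\{1,\dots,m\}$ so that $\omega^k$ is nearest to $|\lambda|$ on a logarithmic scale, with $k=1$ if $\lambda=0$. The factors of index $j<k$ equal $r_{e,j}+O(\omega^{-1/2})$. Those of index $j>k$ equal $1+O(\omega^{-1/2})$. The factor of index $k$ is within $\eta/4$ of $1$. These estimates are uniform in $\lambda$, so we can fix $\omega$ such that
\[
\big|w_e\Phi_e(\lambda)/w_e^{k-1}-1\big|\le\eta/3\qquad\text{for all }e .
\]

Next choose $\delta>0$ such that $|h_e(\lambda)-1|\le\eta/3$ for $|\lambda|\le\delta$. Since $w_e\Phi_e(\infty)=w_e^*$, we can choose $L$ such that $|w_e\Phi_e(L\lambda)|\le2w_e^*$ for $|\lambda|\ge\delta$.

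Use the kinetics $h_e(\lambda)\Phi_e(L\lambda)$, and let $\operatorname{Re}\lambda\ge0$. If $|\lambda|\le\delta$, then \eqref{tube} applies, because $(1+\eta/3)^2-1\le\eta$. If $|\lambda|\ge\delta$, all arguments of $D$ have modulus at most $\epsilon$. Hence \eqref{stable} holds. \qed

\subsection{Trees of areas}\label{app:tree}

\subsubsection{Flip classes}

A loop family is now a set of disjoint links. Let its \emph{charge} $Q(M)$ be the sum of the colours of its positive links. The components of $M\sd M'$ are paths of the tree, and each corresponds to one alternating cycle of $H$.

Along such a path, the links belong alternately to $M$ and $M'$, and the colour changes at each negative link. Successive positive links therefore make opposite contributions to $Q(M')-Q(M)$. Switching the path changes $Q$ by $0$ if it has an even number of positive links, and by $\pm1$ otherwise. So the flips are exactly the switches of one path that preserve $Q$.

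Conversely, suppose that two different flip classes have the same charge. Choose $M$ in one and $M'$ in the other so that $M\sd M'$ has the fewest components. Each component then has charge $\pm1$, and these charges sum to zero. Subject to this choice, minimize the distance between two components $\pi,\pi'$ of opposite charge.

Let $v$ be the area of $\pi$ nearest to $\pi'$, and let $v'$ be the next area towards $\pi'$. It is not on a third component, since that would give a closer pair of opposite charges. The area $v$ divides $\pi$ into two sides, one of which may be empty. On each side, follow whichever of $M,M'$ does not use the link at $v$. This leaves $v$ uncovered; we call the operation \emph{freeing} $v$.

Suppose that $v'\notin\pi'$. Starting from $M$, free $v$, remove the link covering $v'$ if there is one, and add $vv'$. The resulting family differs by one path from each of $M$ and $M\sd\pi$. These two have opposite signs, so one of the two switches is a flip. Apply it to $M$ in the first case, and to $M'$ in the second. The component $\pi$ is replaced by a path of the same charge through $v'$, and the other components are unchanged. This contradicts the minimality of the distance.

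Suppose that $v'\in\pi'$. Free both $v$ and $v'$, and add $vv'$. The resulting family differs by one path from each of
\[
M,\qquad M\sd\pi,\qquad M\sd\pi',\qquad M\sd\pi\sd\pi' .
\]
The two middle families have charges $Q(M)+1$ and $Q(M)-1$, in some order. The new family therefore has charge $Q(M)$, and it joins $M$ to $M\sd\pi\sd\pi'$ by two flips. This reduces the number of components, a contradiction. The flip classes are thus the level sets of $Q$.

Expanding both determinants over sets of disjoint links gives $\det S=D\prod_i\gamma_i$. Hence the number of negative eigenvalues of $S$ is constant on each territory. Evaluate it with large gains on the links of $M$ and zero gains elsewhere. The blocks of $S$ have size one or two, and we find
\[
\#\{i:\gamma_i=-1\}+Q(M).
\]
With Theorem \ref{thm:chart}, this proves (i).

\subsubsection{Sign of the response}

Let $D_B$ be the principal minor of $I-G$ on a branch $B$, and let $P$ be the product of the entries of $G$ along the path from $C$ to $T$. Cramer's rule gives
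\[
R_{TC}=\frac{P}{D}\prod_BD_B .
\]
The product over branches is affine in each gain. As in Corollary \ref{cor}, it changes sign near any zero with positive gains. All $D_B$ equal $1$ at $w=0$. It is therefore enough to show that no $D_B$ vanishes on the principal territory when the condition in (ii) fails, and that some $D_B$ becomes negative there when it holds.

Suppose that the condition fails. If $B$ has no positive link, all terms of $D_B$ are nonnegative and $D_B\ge1$. Otherwise, all positive links of the tree have the colour of the root $v$ of $B$, which we may take to be $+1$. The block of $S$ on the areas of colour $-1$ is then $-I$. By (i), its Schur complement is positive definite throughout the principal territory. This remains true after deleting $v$. So $S$ with $v$ deleted is nonsingular, and its determinant has $D_B$ as a factor.

Suppose now that the condition holds for a branch $B$ with root $v$. If all positive links of $B$ have the colour of $v$, choose one of them. Choose also a positive link of the opposite colour, which necessarily has no area in $B$. Give both links gain $2$, and all other links gain $0$. By (i) this point is in the principal territory, and $D_B=-1$.

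Otherwise, there is a path $v=v_0,v_1,\dots,v_k$ into $B$, with $k\ge2$, whose last link is positive and has the colour opposite to that of $v$. Give the earlier links small nonzero gains $g_1,\dots,g_{k-1}$; their product is negative. Give all links off this path gain $0$. Write $[a,b]$ for the principal minor of $I-G$ on $v_a,\dots,v_b$, the empty minor being $1$. Then
\[
D=[0,k-1]-g_k[0,k-2],\qquad D_B=[1,k-1]-g_k[1,k-2].
\]
The four brackets are close to $1$, and the Desnanot--Jacobi identity gives
\[
[0,k-1]\,[1,k-2]-[1,k-1]\,[0,k-2]=-g_1\cdots g_{k-1}>0 .
\]
As $g_k$ increases from $0$, the minor $D_B$ therefore becomes negative before $D$ vanishes. This proves (ii). \qed

\subsection{Dense wirings}\label{app:dense}

Under the hypotheses of Theorem \ref{thm:dense}, the graph $H$ is simple, and every $\Gamma_M$ satisfies the same degree bounds as $\Gamma$. For any vertices $x,y$ of $\Gamma_M$, equal or not, there are thus at least $2c$ vertices $z$ with $x\to z\to y$. We call such a path a \emph{connector}.

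Each construction below involves a number of vertices bounded by an absolute constant. We take $c$ large enough that every connector can have a fresh midpoint, outside all the vertices involved in that construction.

\subsubsection{Two elementary moves}

Fix $M$, and regard other matchings as families of disjoint cycles of $\Gamma_M$. Let $Y$ be a cycle that meets each of the cycles $Z_1,\dots,Z_r$ of a family in exactly one path, possibly a single vertex, and misses the rest of the family.

In $H$, the symmetric difference of two cycles that meet in exactly one path with at least one edge is a single cycle. A vertex of $\Gamma_M$ is an edge of $H$, so this applies to $Y$ and to each $Z_k$ in turn. Hence replacing $Z_1,\dots,Z_r$ by $Y$ changes the matching by a single cycle. We obtain two moves.
\begin{itemize}
\item \emph{Sliding.} If $r=1$ and both $Z_1$ and $Y$ are positive, a flip replaces $Z_1$ by $Y$.
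\item \emph{Cancelling.} If $r$ is even, the $Z_k$ are positive and $Y$ is negative, two flips remove $Z_1,\dots,Z_r$.
\end{itemize}

A \emph{diamond} is a pair of simple paths of length at most $4$, with the same ends and opposite signs. We claim that if $\Gamma_M$ has no diamond, its arcs $x\to y$ have signs of the form $\sigma_x\sigma_y$, so that all its cycles are positive.

Indeed, for $x\ne y$ let $s(x,y)$ be the common sign of the paths of length at most $4$ from $x$ to $y$. Two connectors show that $s(x,z)=s(x,y)s(y,z)$ for distinct $x,y,z$. Exchanging $x$ and $y$ gives $s(x,y)=s(y,x)$. For a fixed vertex $o$, we can then take $\sigma_o=1$ and $\sigma_x=s(o,x)$. The same argument applies after deleting a bounded number of vertices.

An even number of positive cycles, of bounded total length and disjoint from a diamond, can be cancelled. To see this, join the end of the diamond to its start by successive connectors through one vertex of each cycle. One of the two resulting cycles is negative.

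\subsubsection{Nearby matchings}

\begin{lemma}\label{lem:local}
If $M$ and $M'$ have the same sign, are not frozen, and differ in at most $24$ rows, then they belong to the same flip class.
\end{lemma}

\begin{proof}
Let $V$ be the set of columns on which they agree. The digraphs $\Gamma_M$ and $\Gamma_{M'}$ coincide on $V$. Regard $M'$ as a family in $\Gamma_M$, and remove its negative cycles by flips. Flips are reversible, so they never produce a frozen matching. An even number of positive cycles $Z_1,\dots,Z_r$ remain.

If $V$ contains a diamond, we cancel them. Otherwise the arcs within $V$ have signs $\sigma_x\sigma_y$. Reversing the signs of all arcs at a vertex changes the sign of no cycle, so we may assume that these arcs are positive.

Choose a vertex $z_k$ of $Z_k$ and arcs $x_k\to z_k\to y_k$, with all the $x_k,y_k$ distinct and in $V$. Close these paths into disjoint cycles $Y_k$ by connectors in $V$. If $Y_k$ and $Y_l$ have opposite signs, connectors from $y_k$ to $x_l$ and from $y_l$ to $x_k$ give a negative cycle, which cancels $Z_k$ and $Z_l$. We may thus assume that all remaining $Y_k$ have the same sign.

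If they are negative, exchange the roles of $M$ and $M'$. The cycle $Y_k\sd Z_k$ of $H$ is $M'$-alternating. Switching it changes the sign, since switching $Z_k$ does and switching $Y_k$ does not. It is therefore a positive cycle of $\Gamma_{M'}$, which meets $Z_k$ in one path and otherwise lies in $V$. So in all cases we may assume that the $Y_k$ are positive.

Since $M$ is not frozen, $\Gamma_M$ has a diamond. Slide each $Z_k$ to $Y_k$. Then slide it to a cycle $x_k\to v_k\to x_k$, and then to a cycle $v_k\to v'_k\to v_k$, with $v_k,v'_k$ fresh vertices of $V$ outside the diamond. These cycles lie in $V$, so they are positive. The family is now disjoint from the diamond, and we cancel it.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:dense}}

First, any two perfect matchings $M,M'$ are joined by steps that change at most $4$ rows, if signs are ignored. Short switches of this kind are familiar in dense graphs \cite{KPS}. If the family $M'$ in $\Gamma_M$ has a cycle of length $2$, switch it. Otherwise take two consecutive arcs of one of its cycles, close them by a connector, and switch the resulting cycle. This gains at least two edges of $M'$ and loses at most one. In both cases we move closer to $M'$.

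Second, every matching $M$ is within $10$ rows of a non-frozen matching of either prescribed sign. If $M$ is frozen, switch one or two disjoint cycles of length $2$. They are positive, so both signs are obtained. The results are not frozen, because these cycles can slide. If $M$ is not frozen, it serves for its own sign. For the other sign, close a diamond by a connector and switch the positive one of the two cycles, which has length at most $6$. If the result is frozen, apply the previous case to it.

Now take two non-frozen matchings of the same sign, and join them by steps of at most $4$ rows. Replace each intermediate matching by a non-frozen one of that sign, within $10$ rows. Consecutive matchings then differ in at most $24$ rows, and Lemma \ref{lem:local} applies. There is thus exactly one non-frozen class of each sign. Theorems \ref{thm:chart} and \ref{thm:stable} give the conclusion. \qed

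\end{document}
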